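\documentclass[12pt]{article}
\usepackage{times,url,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\supp}{\mathit{support}}
\newcommand{\D}{{\cal D}}
\newcommand{\NP}{{\bf NP}}

\begin{document}
\title{Approximate Inverse Frequent Itemset Mining:\\
A Short Proof of NP-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Inverse frequent itemset mining asks for a basket data set in which
given itemsets have given supports. Wang and Wu showed that the problem is
\NP-complete when the $m$ supports and the number of transactions may each
be missed by $O(m)$. We give a short proof that works for every efficiently
computable tolerance. Our reduction forces copies of the set of all items
to use up the tolerance, after which the constraints say directly that three
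independent sets cover a graph. Membership in \NP{} follows from an exchange
argument of Eisenbrand and Shmonin. We also locate the database size at which
the problem becomes hard, and derive the gap form of the hardness result
from one inequality.
\end{abstract}

\section{Introduction}
The owner of a confidential basket data set may wish to publish a synthetic
substitute on which mining algorithms can be tested. A natural requirement
is that selected itemsets occur as often in the substitute as in the
original. Calders \cite{caldersthesis,calderspods} and Mielik\"ainen
\cite{taneli} proved that meeting such requirements exactly is \NP-hard.
Wang and Wu \cite{ww} allowed an additive error, and their main theorem
states that the resulting problem, ApproSUPPSAT, is \NP-complete.

Their hardness proof overwhelms the error. It represents each vertex of a
graph by three items, scales the database up to order $m^2$ transactions,
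and discards two kinds of defective transactions, counting each kind to show
that a good transaction survives. Their proof of membership in \NP{} rounds an
extreme point of a linear program with exponentially many variables.

In this paper we cancel the error instead. One constraint forces the
database to contain so many copies of the set of all items that no tolerance
is left for the other constraints. The items can then be the vertices
themselves, and there is no gadget, no scaling, and no estimate to make. For
membership we use a known pigeonhole argument \cite{es}, proved here in full,
in place of linear programming and rounding. The only result that we assume
is the \NP-completeness of graph 3-colorability \cite{gjs}.

We use the following terminology. An {\it itemset} is a subset of a finite
set ${\cal I}$ of items. A {\it transaction database} $\D$ is a finite
multiset of itemsets, called its transactions; transaction identifiers play
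no role and are omitted. We write $|\D|$ for the number of transactions and
$\supp(I,\D)$ for the number of them that contain $I$, both counted with
multiplicity. Integers in the input are written in binary.

Section \ref{main} contains the complete proof of the theorem. Section
\ref{gap}, on which that proof does not depend, treats a gap form of the
problem. Section \ref{related} describes the origin of the ideas, and Section
\ref{concl} concludes.

\section{Approximations}
\label{main}
The problem is stated in \cite{ww} with tolerance $O(m)$. To obtain a
language one has to fix the bound, and we allow any choice. Let $\delta(m)$
be a nonnegative integer function computable in time polynomial in $m$. The
case of \cite{ww} is $\delta(m)=cm$, for an arbitrary constant $c$. We write
$\delta$ for $\delta(m)$ when $m$ is understood.

\vskip 10pt
\noindent
ApproSUPPSAT (with tolerance $\delta$)

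\noindent
{\it Instance}: A set ${\cal I}$ of items, a target size $n$, and support
constraints $(I_1,s_1),\ldots,(I_m,s_m)$. Here each $I_i$ is an itemset, and
$n$ and the $s_i$ are nonnegative integers.

\noindent
{\it Question}: Is there a transaction database $\D$ over ${\cal I}$ whose
{\it error}
$$\max\Bigl\{\,\bigl||\D|-n\bigr|,\
\max_{1\le i\le m}\bigl|\supp(I_i,\D)-s_i\bigr|\,\Bigr\}$$
is at most $\delta(m)$? Such a database is called a {\it solution}.

\vskip 10pt
A solution may be exponentially large. We first show that some solution has
few distinct transactions, by the exchange argument of \cite{es}.

\begin{lemma}
\label{member}
ApproSUPPSAT is in \NP.
\end{lemma}

\noindent
{\bf Proof.} Call $(|\D|,\supp(I_1,\D),\ldots,\supp(I_m,\D))$ the
{\it profile} of $\D$. Profiles add under multiset union, and the profile
determines the error. Choose a solution $\D$ whose set $K$ of distinct
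transactions is as small as possible.

We claim that different subsets of $K$, regarded as databases, have different
profiles. Suppose that $A\ne B$ have the same profile. After removing their
common part we may assume that they are disjoint, and they are nonempty since
$|A|=|B|$. Remove from $\D$ one copy of each member of $A$, add one copy of
each member of $B$, and repeat until some member of $A$ runs out. The profile
is unchanged and $K$ has shrunk, a contradiction.

All these profiles lie in $\{0,\ldots,n+\delta\}^{m+1}$, because
$|K|\le|\D|\le n+\delta$. Hence
$$2^{|K|}\le (n+\delta+1)^{m+1},\quad\mbox{that is,}\quad
|K|\le (m+1)\log_2(n+\delta+1).$$
The members of $K$, with their multiplicities in binary, thus form a
certificate of polynomial length, from which the error is computed in
polynomial time. \hfill{Q.E.D.}

\begin{lemma}
\label{hard}
ApproSUPPSAT is \NP-hard.
\end{lemma}

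\noindent
{\bf Proof.} We reduce from 3-colorability. Given a graph $G=(V,E)$ with
$E\neq\emptyset$, put $m=1+|E|+|V|$ and $\delta=\delta(m)$. Take ${\cal I}=V$,
$n=3$, and the $m$ constraints
$$(V,\,2\delta),\qquad (e,\,0)\ \mbox{ for } e\in E,\qquad
(\{v\},\,2\delta+1)\ \mbox{ for } v\in V.$$
Every solution $\D$ satisfies, for all $e\in E$ and $v\in V$,
\begin{equation}
\label{four}
\begin{array}{ll}
|\D|\le\delta+3, & \supp(V,\D)\ge\delta,\\[3pt]
\supp(e,\D)\le\delta,\qquad & \supp(\{v\},\D)\ge\delta+1.
\end{array}
\end{equation}
So $\D$ contains $\delta$ copies of $V$. Delete them, which lowers the size
and every support by exactly $\delta$. At most three transactions remain, none
contains an edge, and each vertex lies in one of them. Thus $G$ is
3-colorable.

Conversely, given a 3-coloring, let $\D$ consist of the three color classes
and $\delta$ copies of $V$. Equality holds throughout (\ref{four}), so $\D$
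has error exactly $\delta$ and is a solution. \hfill{Q.E.D.}

\begin{theorem}
\label{thm}
For every tolerance $\delta$ as above, and in particular for $\delta(m)=cm$
with any constant $c$, ApproSUPPSAT is \NP-complete.
\end{theorem}

\noindent
{\bf Proof.} Combine Lemmas \ref{member} and \ref{hard}. \hfill{Q.E.D.}

\vskip 10pt
The definition permits target supports larger than $n$, and Lemma \ref{hard}
uses this freedom only for brevity. Without it, the reduction answers a
question discussed in \cite{ww}: how large must $n$ be for the problem to be
hard? The sufficient conditions given there are $n$ of order $m^2$ for
tolerance $O(m)$, and $n>\gamma m$ for a constant tolerance $\gamma$.

\begin{corollary}
\label{threshold}
Suppose that $\delta(m)\ge1$ for all $m\ge1$, and consider only instances in
which $s_i\le n$ for all $i$. Every instance with $n\le2\delta(m)$ has a
solution, while the problem restricted to $n=2\delta(m)+1$ is \NP-complete.
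\end{corollary}

\noindent
{\bf Proof.} If $n\le2\delta$, all targets lie in $[0,2\delta]$, so $\delta$
copies of ${\cal I}$ form a solution. For hardness, repeat the proof of Lemma
\ref{hard} with $m=2+|E|+|V|$, $n=2\delta+1$, and the extra constraint
$(\emptyset,3)$. No target exceeds $n$. Since $\supp(\emptyset,\D)=|\D|$, every
solution still satisfies (\ref{four}). The database built from a 3-coloring is
still a solution, as $|(\delta+3)-n|=|2-\delta|\le\delta$. \hfill{Q.E.D.}

\section{Approximations with a gap}
\label{gap}
The reduction of Lemma \ref{hard} depends on the value of the tolerance. One
may prefer to read $O(m)$ with its constant unspecified, and ask for a
separation between error zero and every error of order $m$. The argument of
\cite{ww} yields such a separation. We show that it too has a short proof. The
instance is the one used in \cite{ww}, but a single inequality replaces the
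analysis of defective transactions.

Given a graph $G=(V,E)$ with $V\neq\emptyset$, let $H$ be the graph on
$V\times\{0,1,2\}$ that joins $(v,a)$ to $(v,b)$ for $a\ne b$, and $(u,a)$ to
$(v,a)$ for $\{u,v\}\in E$. For an integer $N\ge1$, take the vertices of $H$
as items and put $n=3N$. Impose $(\{x\},N)$ for each vertex $x$ of $H$, and
$(f,0)$ for each edge $f$ of $H$. There are $m=6|V|+3|E|$ constraints.

\begin{lemma}
\label{gaplemma}
If $G$ is 3-colorable, some database has error $0$. Otherwise every database
has error at least $n/(2m)$.
\end{lemma}

\noindent
{\bf Proof.} The independent sets of size $|V|$ in $H$ are exactly the sets
$\{(v,\chi(v)):v\in V\}$ with $\chi$ a 3-coloring of $G$. If $G$ has a
3-coloring, its three cyclic shifts partition the vertices of $H$ into
independent sets, and $N$ copies of each give error $0$.

Otherwise every independent set of $H$ has at most $|V|-1$ elements. A
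transaction $T$ containing $e(T)$ edges becomes independent when one end of
each is removed, so
$$|T|-e(T)\le|V|-1.$$
Summing over a database with error $\varepsilon$ gives
$n|V|-m\varepsilon\le(|V|-1)(n+\varepsilon)$. Hence
$n\le(m+|V|-1)\varepsilon\le2m\varepsilon$. \hfill{Q.E.D.}

\vskip 10pt
With $N=m\delta(m)+1$, the lemma shows that it is \NP-hard to distinguish
instances with an exact solution from instances with no solution within
$\delta(m)$. With $N=2^m$, which takes $m+1$ bits to write, it gives one
reduction that separates error $0$ from error at least $2^m/m$. This bound
eventually exceeds every function in $O(m)$, so hardness does not depend on
how the constant is chosen.

\section{Related Work}
\label{related}
Theorem \ref{thm}, for tolerance $O(m)$, is due to Wang and Wu \cite{ww}. Their
hardness proof amplifies a reduction of Calders \cite{caldersthesis}, which
they relate to one for probabilistic satisfiability \cite{psat}. The instance
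in Section \ref{gap} comes from this line of work, and the correspondence
between colorings of $G$ and independent sets of $H$ is classical. Tatti
\cite{tatti} gives a reduction from 3SAT for exact frequencies, and Calders
\cite{caldersacta} studies the exact problem with a bounded number of
transactions.

For $\delta=0$, Lemma \ref{hard} is the familiar description of a coloring as
a cover by independent sets, and we claim no novelty for that encoding.
Kaski, Mannila, and Mohapatra \cite{kmm}, for example, use its fractional
version, with one event for each vertex and probability zero for each edge.
Our contribution is the use of copies of $V$ to exhaust the tolerance, which
makes this encoding work for the approximate problem. We are not aware of an
earlier use of this device for the problem.

The argument of Lemma \ref{member} belongs to Eisenbrand and Shmonin \cite{es}.
Kuncak and Rinard \cite{kr} applied it to Boolean combinations of sets with
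cardinality constraints. It leaves the error unchanged, whereas the rounding
in \cite{ww} may enlarge the constant hidden in $O(m)$. It therefore also
covers the exact problem, $\delta=0$. Membership of that problem in \NP{} is
listed as unknown in \cite{ww}, but already follows from \cite{es,kr}.

\section{Conclusions}
\label{concl}
The \NP-completeness of approximate inverse frequent itemset mining rests on
two elementary facts. Transactions can be exchanged without changing any
constrained support until few distinct ones remain, and an additive tolerance
can be used up by transactions that contain every item. Neither fact depends
on the size of the tolerance. For a positive tolerance $\delta$ and targets at
most $n$, the problem is trivial up to $n=2\delta$ and \NP-complete at
$n=2\delta+1$.

\end{document}
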